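# IDENTIFICATION OF NONLINEAR STRUCTURED LATENT FACTOR MODELS FOR FUNCTIONAL DATA WITH ARBITRARY UNKNOWN LINKS

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a nonlinear structured latent factor model for functional data, the observed curves are noisy functions of a few latent Gaussian processes. Existing identifiability results take these link functions to be given, of a special form, or injective. We show that none of these restrictions is needed. For squared exponential kernels, the law of the observations determines the number of factors, their kernels, the error variance and an arbitrary Borel link, up to an orthogonal transformation among factors with the same kernel. One manifest variable recorded on an equally spaced grid is enough. The result holds for an arbitrary unknown observation law and for every powered exponential kernel except the AR(1) kernel, for which we give a counterexample. We derive necessary and sufficient conditions for the identifiability of a single factor and of its scores. The known intersection condition is exact for correlated factors, whereas independent factors need only differ in loading pattern or in kernel. The links can be estimated consistently with a fixed number of manifest variables.

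*Key words and phrases:* Gaussian process; Hermite expansion; Identifiability; Non-injective link function; Structured latent factor model.

## 1. Introduction

A latent factor model (Spearman, 1904) explains the dependence among many measurements by a few unobserved variables. For functional data these variables are curves. In gait analysis, for example, features recorded over time are summarized by factors such as pace and rhythm. Such an interpretation is justified only if the distribution of the data determines the factors.

A standard way to obtain identifiability is to let each manifest variable depend on a prescribed subset of the factors. For generalized linear factor models, Chen et al. (2020) showed that a factor is identifiable exactly when the subsets containing it have no other common element; see also Leeb (2021). We call this the intersection condition. Cui and Xu (2026) added orthogonality constraints, again with known links, and Zhang et al. (2025) considered unknown links of index type. Wang, Zhang and Shi (n.d.), henceforth WZS, introduced a model with multivariate nonparametric links and independent Gaussian process (GP) factors. Their Theorem 1 states the intersection condition for this model when the links are given.

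Unknown links have been studied mainly under invertibility, as in Zheng et al. (2022) and Yao et al. (2024). The closest statistical results are those of Hälvä et al. (2021, 2024): under an injective mixing function, independent GP components are identifiable if and only if their kernels are distinct. Kim and Zhou (2026) recover the loading structure of a nonlinear factor model when every factor has a manifest variable of its own. An et al. (2023) study moment estimators of a non-invertible link when the law of the latent process is known.

The closest mathematical result is due to Assaad (2026). It determines a polynomial, up to an orthogonal map, from its mixed moments at Gaussian vectors with joint covariance $\Sigma\otimes I$, where $\Sigma$ can be varied. With functional data the covariance cannot be chosen. A set of $n$ observation times has only $n-1$ free gaps, and the kernels are unknown and may differ between factors. The link also need not be a polynomial.

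This paper makes three contributions. Firstly, we identify the whole model of WZS with no condition on the links other than measurability. They may be discontinuous and many-to-one, and there may be fewer manifest variables than factors. Secondly, we replace Theorem 1 of WZS by necessary and sufficient conditions that hold for unknown links and finitely many manifest variables. These conditions admit global factors, and the loading structure is itself identifiable. Thirdly, we estimate the links consistently without first estimating the factor scores.

Section 2 presents the model, the identifiability results and an estimator. Section 3 treats consistency, Section 4 gives examples, and Section 5 discusses limitations. All proofs are in the Supplementary Materials that follow.

## 2. Model and Methodology

### 2.1 Nonlinear Structured Latent Factor Model with Arbitrary Links

Let $Y(t)\in\mathbb R^J$ be the manifest vector and $x(t)\in\mathbb R^K$ the latent vector. Let $Q=(r_{jk})\in\{0,1\}^{J\times K}$ be a structured index matrix with no zero row or column. Write $q_k$ for its $k$-th column and $\Delta_j=\{k:r_{jk}=1\}$. The model is

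$$Y_j(t)=f_j(x(t))+\varepsilon_j(t),\qquad j=1,\dots,J.\tag{2.1}$$

Here $f_j$ is an unknown Borel function of the coordinates in $\Delta_j$, and $f=(f_1,\dots,f_J)$. The errors are i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma\ge0$, and independent of $x$. The factors are independent centered GPs with

$$\operatorname{Cov}(x_k(s),x_k(t))=e^{-\psi_k(s-t)},\qquad \psi_k(t)=\tfrac12w_k|t|^{\alpha_k},\tag{2.2}$$

where $w_k>0$ and $\alpha_k\in(0,2]$ are unknown. Unit variances lose no generality, since the links absorb any scale. WZS take $\alpha_k=2$, and $\alpha_k=1$ gives the AR(1) model.

Our main theorem covers a larger model. Given $x$, the observations at distinct times are independent and

$$Y(t)\mid x\ \sim\ \kappa(\cdot\mid x(t)),\tag{2.3}$$

where $\kappa$ is an arbitrary unknown Markov kernel from $\mathbb R^K$ to $\mathbb R^J$. This includes binary, count, heteroscedastic and heavy-tailed responses.

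The observation times range over a set $\mathcal T$ of one of two kinds:

- the grid $t_i=ih$, $i\ge1$, with $h>0$ fixed, which describes one long record;
- an interval of positive length, which describes replicated curves.

Two models are *equivalent* if $Y$ has the same finite-dimensional distributions on $\mathcal T$ under both.

Let $g$ be a function or Markov kernel defined on $\mathbb R^K$. A vector $u$ is an *inactive direction* of $g$ if, for each $s\in\mathbb R$, $g(x+su)=g(x)$ for almost every $x$. These directions form a subspace $\mathcal I(g)$. A model is *reduced* if no nonzero inactive direction of $\kappa$ is supported on a set of factors with a common $\psi$.

**Remark 1.** Being reduced is only a normalization. If such a direction exists, we rotate the factors that share its kernel and delete the resulting unused factor. Repeating this gives an equivalent reduced model of the form (2.3). When the $\psi_k$ are distinct, being reduced means that every factor enters the model.

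### 2.2 Identifiability of the Model

Primes mark the parameters of a second model.

**Theorem 1.** *Consider two reduced models of the form (2.2)–(2.3), with all exponents different from 1. They are equivalent if and only if $K=K'$ and there is an orthogonal matrix $O$ such that*

$$O_{kl}=0\ \text{ whenever }\psi_k\ne\psi_l',\qquad \kappa'(\cdot\mid x)=\kappa(\cdot\mid Ox)\ \text{ for almost every }x.\tag{2.4}$$

*In particular, the pairs $(w_k,\alpha_k)$ agree up to order. In Model (2.1), the second condition in (2.4) says that $\sigma'=\sigma$ and $f'=f\circ O$ almost everywhere.*

If the kernels are distinct, $O$ is a signed permutation matrix. The theorem does not use $Q$, and it holds for every $K$ even when $J=1$. The restriction on the exponents cannot be removed.

**Proposition 1.** *Let $K=8$, $J=5$ and $\psi_k(t)=w|t|/2$ for all $k$. There is a quadratic map $f$ such that the models (2.1) with links $f$ and $-f$ are reduced and equivalent, but $-f\neq f\circ O$ for every orthogonal $O$.*

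**Remark 2.** Hälvä et al. (2024) allow general kernels but require an injective link and additive noise. For the kernels in Theorem 1, which include those of WZS, both requirements are removed.

### 2.3 Structured Identifiability

From now on we work with Model (2.1), assume that all exponents differ from 1, and write $\theta$ for the full parameter. We consider two classes.

- In the *independent class*, $x$ follows (2.2). To fix labels, factors with equal columns of $Q$ are numbered in lexicographic order of $(\alpha_k,w_k)$.
- In the *correlated class*, $x=Bz$, where $z$ follows (2.2) and $B$ is an unknown invertible matrix.

We say that an invertible matrix $A$ *connects* $\theta'$ to $\theta$ if $\sigma'=\sigma$, $f'=f\circ A$ almost everywhere, and the process $Ax'$ has the law of $x$.

**Definition 1.** The $k$-th factor is *structurally identifiable* at $\theta$ if the following holds for every equivalent $\theta'$ in the same class and with the same $Q$. Some matrix connects $\theta'$ to $\theta$, and every such matrix $A$ has $A_{kl}=0$ for all $l\ne k$.

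For such a factor, the joint law of $(Y,x_k)$ is determined up to the sign and scale of $x_k$.

A criterion in terms of $Q$ requires the links to use the arguments assigned to them. Let $\mathbb R^\Delta$ denote the vectors supported on $\Delta$.

**Assumption A.** For each $j$, the links $\{f_i:\Delta_i\subseteq\Delta_j\}$ have no common nonzero inactive direction in $\mathbb R^{\Delta_j}$.

For linear links this is a full rank condition on the loadings. It follows from the stronger condition

$$\mathcal I(f_j)=\mathbb R^{\Delta_j^c}\quad\text{for every }j.\tag{2.5}$$

**Theorem 2.** *Let $\theta$ satisfy Assumption A.*

*(i) In the independent class, the $k$-th factor is structurally identifiable if and only if*

$$(q_l,\psi_l)\ne(q_k,\psi_k)\quad\text{for all }l\ne k.\tag{2.6}$$

*(ii) In the correlated class, the $k$-th factor is structurally identifiable if and only if*

$$\bigcap_{j:\,k\in\Delta_j}\Delta_j=\{k\}.\tag{2.7}$$

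*(iii) In either class, let two equivalent models with index matrices $Q$ and $Q'$ both satisfy (2.5). Then $K=K'$, and $Q'$ equals $Q$ up to the order of its columns.*

**Remark 3.** Condition (2.7) is the finite-$J$ condition in Theorem 1 of WZS. That theorem treats the scores as a fixed array and the links as given. We use the GP law of the factors and leave the links unknown. WZS assume that the columns of $Q$ are linearly independent, which implies (2.6). Hence, under Assumption A, every factor in their model is structurally identifiable, whether or not (2.7) holds.

We next consider the realized scores on the grid, using the angle criterion of Chen et al. (2020) and WZS. Put $X=(x(t_i))_{i\ge1}$ and $X_{[k]}=(x_k(t_i))_{i\ge1}$. Let $P_{X,\theta}$ be the conditional law of the data given $X$, and let

$$\sin_+\angle(u,v)=\limsup_{N\to\infty}\sin\angle(u_{[1:N]},v_{[1:N]}).$$

**Definition 2.** The *scores of the $k$-th factor are identifiable* at $\theta$ if the following holds for every $\theta'$ in the same class and with the same $Q$. Under every coupling of the score sequences $X$ and $X'$ of the two models, almost surely,

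$$P_{X,\theta}=P_{X',\theta'}\ \Longrightarrow\ \sin_+\angle(X_{[k]},X'_{[k]})=0.$$

For $S\subseteq\{1,\dots,K\}$, define

$$\delta(S)=|\{j:\Delta_j\subseteq S\}|-|S|.$$

Since $\delta(S\cup T)+\delta(S\cap T)\ge\delta(S)+\delta(T)$, the maximizers of $\delta$ are closed under intersection. Let $S_Q$ be the smallest one. It is the overdetermined part of $Q$ in the decomposition of Dulmage and Mendelsohn (1958).

**Theorem 3.** *Consider either class on the grid.*

*(i) Under Assumption A, the scores of the $k$-th factor are identifiable if and only if the factor is structurally identifiable and*

$$x_k=g(f(x))\ \text{ for almost every }x,\ \text{ for some Borel function }g.\tag{2.8}$$

*(ii) Let the $f_j$ be drawn independently from the priors of WZS, that is, centered GPs with covariances $v_j\exp\{-\frac12\sum_{k\in\Delta_j}b_{jk}(x_k-x_k')^2\}$, where $v_j,b_{jk}>0$. Almost surely, (2.5) holds, and (2.8) holds exactly for the $k\in S_Q$.*

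Thus, for almost every link, the scores of an independent factor are identifiable if and only if (2.6) holds and $k\in S_Q$. For correlated factors, (2.7) replaces (2.6). The competing links $f'$ range over all Borel functions compatible with $Q$.

### 2.4 Estimation

Consider the independent class with a given $Q$, and suppose that $Y(t_1),\dots,Y(t_N)$ are observed on the grid. Let $\gamma$ denote the standard Gaussian measure in the relevant dimension. We regard $\theta=(f,w,\alpha,\sigma)$ as a point of $L^2(\gamma)^J\times\mathbb R^{2K+1}$.

Let $\varphi_{\theta,n}$ be the characteristic function of $(Y(t_1),\dots,Y(t_n))$. Let $\widehat\varphi_{N,n}$ be its empirical version, computed from the $N-n+1$ consecutive blocks of length $n$. Given a compact parameter set $\Theta$, define $\widehat\theta_N$ as a minimizer over $\Theta$ of

$$\ell_N(\theta)=\sum_{n=1}^N2^{-n}\int|\widehat\varphi_{N,n}-\varphi_{\theta,n}|^2\,d\gamma .$$

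## 3. Asymptotic Properties

Let $\theta^*$ be the true parameter, and put

$$d(\theta,\theta^*)=\min_O\|f-f^*\circ O\|_{L^2(\gamma)}+\|w-w^*\|+\|\alpha-\alpha^*\|+|\sigma-\sigma^*|,$$

where $O$ ranges over diagonal matrices with entries $\pm1$. Call $\theta^*$ *regular* if it satisfies Assumption A and (2.6) holds for every $k$.

**Theorem 4.** *Let $J$ be fixed and $N\to\infty$.*

*(i) If $\theta^*\in\Theta$ is regular, then $d(\widehat\theta_N,\theta^*)\to0$ almost surely.*

*(ii) Let $\Pi$ be any Borel prior on the parameter space. For $\Pi$-almost every regular $\theta^*$ and every $\epsilon>0$,*

$$\Pi\{d(\theta,\theta^*)<\epsilon\mid Y(t_1),\dots,Y(t_N)\}\to1\quad\text{almost surely.}$$

**Remark 4.** Given Theorem 2, the proof uses only the standard minimum distance argument and that of Doob (1949). Theorem 3 of WZS presupposes consistent estimates of the scores, which their Theorem 2 supplies when the links are known and $J\to\infty$. Theorem 4 needs no such estimates, and it applies even when the scores are not identifiable.

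## 4. Examples

The examples concern the independent class, with links drawn as in Theorem 3(ii).

**(i) No structural zeros.** Let all $r_{jk}=1$, with $K\ge2$ and distinct kernels. Condition (2.7) fails for every factor. Nevertheless, every factor is structurally identifiable for any $J\ge1$. Here $S_Q=\{1,\dots,K\}$ if $J>K$, and $S_Q=\emptyset$ otherwise. So one manifest variable identifies the model, and exactly $K+1$ are needed to identify the scores.

**(ii) Scenario 2 of WZS.** The patterns $\{1,2\}$, $\{3\}$ and $\{2,3\}$ each occur $m\ge2$ times. Condition (2.7) fails for the first factor (the text of WZS names the second). The columns of $Q$ are distinct, and $\delta$ attains its maximum $3m-3$ only at $\{1,2,3\}$. All three factors and their scores are identifiable.

**(iii) The gait model of WZS.** As described there, the variability factor enters every variable that measures pace or rhythm. Pace and rhythm therefore fail (2.7). The four columns are distinct, so all four factors are structurally identifiable.

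## 5. Discussion

The temporal dependence of GP factors identifies a nonlinear factor model without any knowledge of its links. For independent factors, structural zeros are needed only to separate factors with identical kernels.

Two limitations remain. First, the proof uses the powered exponential form of the kernels in Lemma S2. Proposition 1 shows that some restriction is necessary, but we do not characterize all kernels for which Theorem 1 holds. Second, the argument uses moments of all orders at long lags, and it gives neither a convergence rate nor an efficient algorithm.

## Supplementary Materials

We use two standard facts about (2.2). First, $e^{-\psi_k}$ is the Fourier transform of a symmetric stable density, which is continuous and positive. Hence covariance matrices at distinct times are nonsingular, and the spectral density on a grid is bounded away from zero. Second, a stationary Gaussian process whose covariances tend to zero is mixing, and therefore ergodic.

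### S1. Proof of Theorem 1

If (2.4) holds, then $Ox'$ has the law of $x$, so the models are equivalent.

Conversely, suppose that they are equivalent. Add unused factors to each model and reorder, so that both have the same list $\psi_1,\dots,\psi_K$. The added factors are removed at the end.

For a bounded Borel function $\phi$ on $\mathbb R^J$, put $F_\phi(x)=\int\phi(y)\kappa(dy\mid x)$. At distinct times,

$$\mathrm E\prod_{a=1}^n\phi_a(Y(t_a))=\mathrm E\prod_{a=1}^nF_{\phi_a}(x(t_a)).\tag{S.1}$$

The Gaussian integral of a bounded function is real analytic in a nonsingular covariance matrix. Thus (S.1) is real analytic on the connected set $\{t_1<\dots<t_n\}$, and equivalence on an interval implies equivalence on a grid. After rescaling time, we may assume that $\mathcal T=\{1,2,\dots\}$.

**Diagrams.** For $m\in\{0,1,\dots\}^K$, let $H_m$ be the product Hermite polynomial, with $\int H_m^2\,d\gamma=m!$. For $F\in L^2(\gamma)$, define a linear functional on polynomials in $\xi=(\xi_1,\dots,\xi_K)$ by

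$$L_F(\xi^m)=\int FH_m\,d\gamma.$$

Write $L_\phi=L_{F_\phi}$.

Let $\Lambda$ be the set of functions $m\cdot\psi=\sum_km_k\psi_k$. For each $c$, only finitely many $m$ satisfy $(m\cdot\psi)(1)\le c$. For $\lambda\in\Lambda$ and $\psi\in\{\psi_1,\dots,\psi_K\}$, define the polynomials

$$C_\lambda(\xi,\eta)=\sum_{m:\ \sum_k m_k\psi_k=\lambda}\frac{\xi^m\eta^m}{m!},\qquad D_\psi(\xi,\eta)=\sum_{k:\ \psi_k=\psi}\xi_k\eta_k .$$

Note that $C_0=1$.

A *diagram* $G$ is a finite graph, with loops and parallel edges allowed. Each vertex $v$ carries a bounded Borel function $\phi_v$, and each edge $e$ carries a polynomial $p_e(\xi,\eta)=p_e(\eta,\xi)$.

To evaluate $G$, give each vertex its own copy $\xi^{(v)}$ of the variables. Multiply the polynomials $p_e(\xi^{(u)},\xi^{(v)})$ over all edges $e=uv$. Then apply $L_{\phi_v}$ in the variables $\xi^{(v)}$, for every $v$. Call the result $V(G)$, and let $V'(G)$ be the corresponding number in the second model.

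A *$C$-diagram* has only edge labels $C_\lambda$, and a *$D$-diagram* has only edge labels $D_\psi$. For $\boldsymbol\lambda=(\lambda_{ab})_{a<b}$ with entries in $\Lambda$, let $G_{\boldsymbol\lambda}$ be the complete graph with vertex labels $\phi_1,\dots,\phi_n$ and edge labels $C_{\lambda_{ab}}$.

The first lemma is a form of the expansion of Kibble (1945) and Slepian (1972).

**Lemma S1.** *Let $n\ge2$, and suppose that $\rho_{ab,k}:=e^{-\psi_k(t_a-t_b)}<1/(n-1)$ for all $a<b$ and all $k$. Then (S.1) equals the absolutely convergent series*

$$\sum_{\boldsymbol\lambda}V(G_{\boldsymbol\lambda})\exp\Big\{-\sum_{a<b}\lambda_{ab}(t_a-t_b)\Big\}.$$

*Proof.* For multi-indices $m_{ab}=m_{ba}$, put $m_a=\sum_{b\ne a}m_{ab}$. We claim that, for $F_1,\dots,F_n\in L^n(\gamma)$,

$$\mathrm E\prod_aF_a(x(t_a))=\sum_{(m_{ab})}\ \prod_{a<b}\frac{\rho_{ab}^{m_{ab}}}{m_{ab}!}\ \prod_aL_{F_a}(\xi^{m_a}).\tag{S.2}$$

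We have $|L_F(\xi^m)|\le\|F\|_2\sqrt{m!}$, and the multinomial theorem gives $m_a!\le(n-1)^{|m_a|}\prod_{b\ne a}m_{ab}!$. Each term of (S.2) is therefore at most

$$\prod_a\|F_a\|_2\prod_{a<b}\{(n-1)\rho_{ab}\}^{m_{ab}}$$

in absolute value. These bounds are summable, so the right side of (S.2) is a continuous multilinear form on $L^n(\gamma)$. So is the left side, by Hölder's inequality.

For $F_a(x)=\exp(u_a^\top x-\|u_a\|^2/2)$ we have $L_{F_a}(\xi^m)=u_a^m$, and both sides equal $\exp(\sum_{a<b}\sum_k\rho_{ab,k}u_{ak}u_{bk})$. These functions span a dense subspace of $L^n(\gamma)$, which proves (S.2). Grouping its terms by $\lambda_{ab}=m_{ab}\cdot\psi$ proves the lemma. ∎

**Lemma S2.** *$V(G)=V'(G)$ for every $C$-diagram without loops or parallel edges.*

*Proof.* For one vertex, $V(G)=\mathrm E\,\phi(Y(1))$. Let $n\ge2$. Since $C_0=1$, it suffices to show that $c(\boldsymbol\lambda)=V(G_{\boldsymbol\lambda})-V'(G_{\boldsymbol\lambda})$ vanishes at an arbitrary $\boldsymbol\lambda^0$.

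*Step 1: choice of the times.* Let $\mathcal A$ be the finite set of exponents, and write $\lambda_{ab}(t)=\sum_{\alpha\in\mathcal A}\lambda_{ab,\alpha}|t|^\alpha$. On the cone $0<u_1<\dots<u_n$, define $\tau(\boldsymbol\lambda,u)\in\mathbb R^{\mathcal A}$ by

$$\tau_\alpha(\boldsymbol\lambda,u)=\sum_{a<b}\lambda_{ab,\alpha}(u_b-u_a)^\alpha .$$

For $a<b$,

$$\frac{\partial^2\tau_\alpha}{\partial u_a\partial u_b}=-\alpha(\alpha-1)\lambda_{ab,\alpha}(u_b-u_a)^{\alpha-2}.$$

Because $1\notin\mathcal A$, the analytic function $\tau(\boldsymbol\lambda,\cdot)-\tau(\boldsymbol\lambda^0,\cdot)$ is not identically zero when $\boldsymbol\lambda\ne\boldsymbol\lambda^0$. Its zero set is then closed and nowhere dense.

Fix a closed ball inside the cone. Only finitely many of these zero sets meet the ball, because a zero there bounds $\sum_{a<b}\lambda_{ab}(1)$. Hence some rational $u$ satisfies

$$\tau(\boldsymbol\lambda,u)\ne\tau(\boldsymbol\lambda^0,u)\quad\text{for all }\boldsymbol\lambda\ne\boldsymbol\lambda^0.\tag{S.3}$$

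Each $\tau_\alpha$ is homogeneous in $u$, so we may take $u$ to have integer entries.

*Step 2: uniqueness of the coefficients.* Lemma S1 applies at $t=su$ for all integers $s\ge s_0$, for some $s_0$. Put $g_\alpha(s)=s^\alpha-s_0^\alpha$ and

$$\beta(\tau)=\exp\Big(-\sum_\alpha\tau_\alpha s_0^\alpha\Big)\sum_{\boldsymbol\lambda:\ \tau(\boldsymbol\lambda,u)=\tau}c(\boldsymbol\lambda).$$

Then $\sum_\tau|\beta(\tau)|<\infty$, and equivalence gives

$$\sum_\tau\beta(\tau)\exp\Big\{-\sum_\alpha\tau_\alpha g_\alpha(s)\Big\}=0,\qquad s\ge s_0.\tag{S.4}$$

Each coordinate $\tau_\alpha$ is nonnegative and takes finitely many values in any bounded interval. The vectors $\tau$ are therefore well ordered by the lexicographic order that starts from the largest $\alpha$.

Suppose that $\beta\not\equiv0$, and let $\tau^*$ be the least vector with $\beta(\tau^*)\ne0$. There is $\epsilon>0$ such that every $\tau>\tau^*$ exceeds $\tau^*$ by at least $\epsilon$ in the first coordinate where they differ. For all such $\tau$,

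$$\sum_\alpha(\tau_\alpha-\tau^*_\alpha)g_\alpha(s)\ \ge\ \Gamma(s):=\min_{\alpha\in\mathcal A}\Big\{\epsilon g_\alpha(s)-\sum_{\alpha'<\alpha}\tau^*_{\alpha'}g_{\alpha'}(s)\Big\},$$

and $\Gamma(s)\to\infty$. By (S.4), $|\beta(\tau^*)|\le e^{-\Gamma(s)}\sum_\tau|\beta(\tau)|\to0$, a contradiction. Thus $\beta\equiv0$, and (S.3) gives $c(\boldsymbol\lambda^0)=0$. ∎

The expansion of Lemma S1 contains no loops. It also merges different multi-indices whenever the kernels satisfy a relation such as $\psi_2=2\psi_1$. The next lemma overcomes both obstacles.

**Lemma S3.** *$V(G)=V'(G)$ for every $C$-diagram and every $D$-diagram.*

*Proof.* Let $e_\lambda(\xi)$ be the column vector with entries $\xi^m/\sqrt{m!}$, over all $m$ with $m\cdot\psi=\lambda$. Then $C_\lambda(\xi,\eta)=e_\lambda(\xi)^\top e_\lambda(\eta)$.

Fix $\lambda$. For bounded Borel $\phi$ and $\mu\in\Lambda$, define the matrix $W_{\phi,\mu}=L_\phi(e_\lambda e_\mu^\top)$. Let $P$ be the orthogonal projection onto the sum of the column spaces of all these matrices. Define $W'_{\phi,\mu}$ and $P'$ in the same way.

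If $Pz=0$, then $L_\phi((z^\top e_\lambda)p)=0$ for every $\phi$ and every polynomial $p$. The matrix $I-P$ is a sum of matrices $zz^\top$ with $Pz=0$. Hence replacing a label $C_\lambda$ by $e_\lambda(\xi)^\top Pe_\lambda(\eta)$, on any edge or loop, leaves $V(G)$ unchanged. The same holds for $P'$ and $V'(G)$.

Choose one finite set $\mathcal E$ of pairs $(\phi,\mu)$ whose matrices span the range of $P$ in the first model and the range of $P'$ in the second. Put

$$M=\sum_{\mathcal E}W_{\phi,\mu}W_{\phi,\mu}^\top,\qquad M'=\sum_{\mathcal E}W'_{\phi,\mu}W_{\phi,\mu}'^{\top}.$$

These symmetric matrices have the same ranges as $P$ and $P'$. Take a polynomial $\sum_{r\ge1}c_ry^r$ that equals 1 at every nonzero eigenvalue of $M$ and of $M'$. Then

$$P=\sum_{r\ge1}c_rM^r,\qquad P'=\sum_{r\ge1}c_rM'^{\,r}.\tag{S.5}$$

Now replace an edge $uv$ by a path $u,a,b,v$, where the new vertices $a,b$ carry $\phi$ and the three edges carry $C_\lambda,C_\mu,C_\lambda$. Applying $L_\phi$ at $a$ and $b$ leaves the factor

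$$e_\lambda(\xi^{(u)})^\top W_{\phi,\mu}W_{\phi,\mu}^\top\,e_\lambda(\xi^{(v)}).$$

Inserting $r$ such pairs of vertices in series and summing over $\mathcal E^r$ produces $M^r$ in the same way.

By (S.5), $V(G)$ is therefore a linear combination of values of $C$-diagrams in which the chosen edge is replaced by a path with at least two new vertices. The number $V'(G)$ is the same combination of their primed values. Apply this to each original edge in turn. The resulting diagrams have no loops or parallel edges, so Lemma S2 proves the claim for $C$-diagrams.

By the multinomial theorem,

$$C_\lambda=\sum_{(n_\psi):\ \sum n_\psi\psi=\lambda}\ \prod_\psi\frac{D_\psi^{n_\psi}}{n_\psi!},$$

where $\psi$ runs over the distinct members of the list. In particular, $C_\psi-D_\psi$ is a polynomial in those $D_{\tilde\psi}$ with $\tilde\psi(1)<\psi(1)$. By induction on $\psi(1)$, each $D_\psi$ is a polynomial in the $C_\lambda$, with coefficients that depend only on the common list of kernels. A product of labels corresponds to parallel edges, so the claim for $D$-diagrams follows. ∎

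Let $E_\psi$ be the coordinate subspace of the factors with $\psi_k=\psi$, and let $\mathcal O=\prod_\psi O(E_\psi)$. The passage from graph values to an orthogonal map is a known application of invariant theory; compare Schrijver (2008), Young (2025) and Assaad (2026).

**Lemma S4.** *There is $O\in\mathcal O$ with $\kappa'(\cdot\mid x)=\kappa(\cdot\mid Ox)$ for almost every $x$.*

*Proof.* Let $T_{\phi,d}\in(\mathbb R^K)^{\otimes d}$ have entries $L_\phi(\xi_{k_1}\cdots\xi_{k_d})$. This tensor is the $d$-th derivative at zero of

$$u\mapsto\int F_\phi(x)e^{u^\top x-\|u\|^2/2}\,d\gamma(x).$$

Hence replacing $F_\phi$ by $F_\phi\circ O$ replaces $T_{\phi,d}$ by $(O^\top)^{\otimes d}T_{\phi,d}$.

We use the first fundamental theorem for the orthogonal group (Weyl, 1939). For a Euclidean space $E$, it states that the $O(E)$-invariant linear forms on $E^{\otimes d}$ are spanned by the forms that pair the $d$ positions and multiply the inner products of the pairs.

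Decompose $(\mathbb R^K)^{\otimes d}$ into tensor products of the spaces $E_\psi$, and apply this theorem to each group $O(E_\psi)$. It follows that the $\mathcal O$-invariant linear forms are spanned by pairings in which each pair is contracted with the projection onto some $E_\psi$.

Fix finitely many pairs $(\phi,d)$. A polynomial in the corresponding tensors is a sum of linear forms evaluated at tensor products of them. If the polynomial is $\mathcal O$-invariant, averaging over $\mathcal O$ makes these forms invariant. Its value is then a linear combination of values of $D$-diagrams, with one vertex for each tensor and one edge for each pair. By Lemma S3, every invariant polynomial has the same value in both models.

Invariant polynomials separate the orbits of a compact group, by the Stone–Weierstrass theorem and averaging. So the set of $O\in\mathcal O$ satisfying $T'_{\phi,d}=(O^\top)^{\otimes d}T_{\phi,d}$ for the chosen pairs is nonempty and compact. By the finite intersection property, one $O$ works for all $(\phi,d)$.

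Completeness of the Hermite polynomials now gives $F'_\phi=F_\phi\circ O$ almost everywhere, for each $\phi$. Taking for $\phi$ the indicators of the countably many rectangles with rational corners proves the lemma. ∎

It remains to remove the added factors. The original models are reduced, so in each enlarged model the inactive directions in $E_\psi$ are exactly the span of the coordinates added to $E_\psi$. By Lemma S4,

$$O\{\mathcal I(\kappa')\cap E_\psi\}=\mathcal I(\kappa)\cap E_\psi.$$

Since $O$ is orthogonal, it also matches the orthogonal complements of these subspaces in $E_\psi$. Those complements are spanned by the original coordinates. Restricting $O$ to them gives $K=K'$ for the original models, together with (2.4). ∎

### S2. Proof of Proposition 1

We use a Clifford system. The device of distinguishing two such systems by the product of their matrices is taken from Ferus et al. (1981).

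Let $U_1,U_2,U_3$ be the matrices of left multiplication by the quaternions $i,j,k$ on $\mathbb R^4$. They are skew-symmetric and anticommute, and $U_a^2=U_1U_2U_3=-I$. Put

$$P_1=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\quad P_2=\begin{pmatrix}0&I\\I&0\end{pmatrix},\quad P_{2+a}=\begin{pmatrix}0&-U_a\\U_a&0\end{pmatrix},\quad a=1,2,3.$$

These matrices are symmetric, have trace zero, anticommute and square to $I$. Also $P_1P_2\cdots P_5=I$.

Define $f_j(x)=x^\top P_jx$. Since $P_1$ is nonsingular, the models with links $\pm f$ are reduced. If $-f=f\circ O$, then $O^\top P_jO=-P_j$ for all $j$. Multiplying these five identities gives $I=-I$, which is impossible.

To prove equivalence, write $P(u)=\sum_ju_jP_j$. Then $P(u)^2=\|u\|^2I$, and $M=sI+P(u)$ has eigenvalues $s\pm\|u\|$, each four times. For $t_1<\dots<t_n$, put $\rho=e^{-w(t_{a+1}-t_a)/2}$ and $v=1-\rho^2$. For small $M$, the Markov property gives

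$$\mathrm E\big[e^{x(t_{a+1})^\top Mx(t_{a+1})}\mid x(t_1),\dots,x(t_a)\big]=\det(I-2vM)^{-1/2}\,e^{x(t_a)^\top\widetilde Mx(t_a)},$$

where $\widetilde M=\rho^2M(I-2vM)^{-1}=\tilde sI+cP(u)$. The determinant and the scalars $\tilde s,c$ depend on $u$ only through $\|u\|$.

For small $u_1,\dots,u_n$, compute $\mathrm E\exp\{\sum_au_a^\top f(x(t_a))\}$ by applying this formula backwards from $t_n$. The final integration is the case $\rho=0$. Changing the signs of all the $u_a$ changes the sign of the vector $u$ at every stage and leaves all scalars unchanged. The moment generating function is thus even near zero. Hence the processes $f(x(\cdot))$ and $-f(x(\cdot))$ have the same law. ∎

### S3. Proof of Theorem 2

Put $B=I$ in the independent class, and let $f_{[j]}=(f_i:\Delta_i\subseteq\Delta_j)$. Assumption A says that $\mathcal I(f_{[j]})=\mathbb R^{\Delta_j^c}$. Since $Q$ has no zero column, $\mathcal I(f)=\{0\}$. The model with factors $z$ and link $f\circ B$ is therefore reduced.

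Let $\theta'$ be equivalent to $\theta$, with the same $Q$. The model with link $f'\circ B'$ is also reduced, since otherwise Remark 1 would give an equivalent reduced model with fewer than $K$ factors, contrary to Theorem 1. With $O$ from Theorem 1, the matrix $BOB'^{-1}$ connects $\theta'$ to $\theta$.

The remaining argument parallels the linear case (Chen et al., 2020; Cui and Xu, 2026). Let $A$ be any connecting matrix. Then

$$\mathbb R^{\Delta_j^c}\subseteq\mathcal I(f'_{[j]})=A^{-1}\mathbb R^{\Delta_j^c}.$$

Hence $A$ preserves $\mathbb R^{\Delta_j^c}$, that is,

$$A_{kl}=0\quad\text{whenever }k\in\Delta_j\text{ and }l\notin\Delta_j\text{ for some }j.\tag{S.6}$$

(i) Since $Ax'$ has the law of $x$, the matrix $A$ is orthogonal and $A_{kl}=0$ unless $\psi_k=\psi'_l$. By orthogonality it also preserves each $\mathbb R^{\Delta_j}$, so $A_{kl}=0$ unless $q_k=q_l$.

As $\det A\ne0$, some permutation $\pi$ has $A_{k\pi(k)}\ne0$ for all $k$. The two lists of kernels thus agree up to order within each group of equal columns. The numbering convention gives $\psi'_l=\psi_l$ for all $l$. So $A_{kl}=0$ unless $(q_k,\psi_k)=(q_l,\psi_l)$, and (2.6) is sufficient.

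If (2.6) fails for some $l$, let $A$ be the rotation by $45^\circ$ in the $(k,l)$-plane, and put $f'=f\circ A$. This link is compatible with $Q$, the matrix $A$ connects the two models, and $A_{kl}\ne0$.

(ii) Sufficiency follows from (S.6). If $l\ne k$ lies in the intersection in (2.7), let $A$ be the identity matrix with the additional entry $A_{kl}=1$. Put $f'=f\circ A$ and $B'=A^{-1}B$. Again $f'$ is compatible with $Q$, and $A$ connects the two models.

(iii) Both models are reduced, so Theorem 1 gives $K=K'$ and a connecting matrix $A$. By (2.5), $A\mathbb R^{(\Delta'_j)^c}=\mathbb R^{\Delta_j^c}$. Hence $|\Delta_j|=|\Delta_j'|$, and $A_{kl}=0$ for $k\in\Delta_j$ and $l\notin\Delta'_j$. A permutation $\pi$ with all $A_{k\pi(k)}\ne0$ therefore maps $\Delta_j$ onto $\Delta'_j$ for every $j$. ∎

### S4. Proof of Theorem 3

**Part (i).** The equality $P_{X,\theta}=P_{X',\theta'}$ means that $\sigma=\sigma'$ and $f(x(t_i))=f'(x'(t_i))$ for all $i$.

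*Sufficiency.* Suppose that this event has positive probability. Both sequences of link values are stationary and ergodic, so their block frequencies converge almost surely to their block probabilities. The two sequences therefore have the same law, and $\theta'$ is equivalent to $\theta$.

Structural identifiability gives $f'=f\circ A$ almost everywhere, with $(Ax)_k=cx_k$ and $c\ne0$. By (2.8), $g(f'(x))=cx_k$ almost everywhere. Hence, almost surely on the event,

$$x_k(t_i)=g(f(x(t_i)))=g(f'(x'(t_i)))=c\,x'_k(t_i)\quad\text{for all }i.$$

*Necessity of structural identifiability.* If it fails, take $A$ and $\theta'$ as constructed in Section S3, and couple the models by $x'=A^{-1}x$. Then $P_{X,\theta}=P_{X',\theta'}$ surely. The correlation of $x_k(t)$ and $x'_k(t)$ lies in $(-1,1)$, so the ergodic theorem gives $\sin_+\angle(X_{[k]},X'_{[k]})>0$ almost surely.

*Necessity of (2.8).* Take $\theta'=\theta$, and put $Z=(f(x(ih)))_{i\in\mathbb Z}$. Let $x'$ be a conditionally independent copy of $(x(ih))_{i\in\mathbb Z}$ given $Z$. The pair is stationary, and $P_{X,\theta}=P_{X',\theta}$ almost surely.

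Write $a_i=x_k(ih)$, $b_i=x'_k(ih)$ and $v=\mathrm Ea_0^2$. The averages of $a_i^2$ and of $b_i^2$ tend to $v$. The average of $a_ib_i$ tends to $cv$, the conditional expectation of $a_0b_0$ given the invariant $\sigma$-field. If the scores are identifiable, then $c^2=1$ almost surely, and

$$\mathrm E(b_i-ca_i)^2=2v-2v\,\mathrm Ec^2=0.$$

Thus $a_0a_1=b_0b_1$ almost surely. These two products are conditionally i.i.d. given $Z$, so $a_0a_1$ is a function of $Z$. Since $a_1\ne0$, it follows that $x_k(0)$ is almost surely a Borel function of $f(x(0))$ and $(x(ih))_{i\ne0}$.

The spectral densities of the $z_l$ on the grid are bounded away from zero. Hence the conditional law of $x(0)$ given $(x(ih))_{i\ne0}$ is a nonsingular Gaussian law. Fixing a typical value of the conditioning variables gives (2.8).

**Part (ii).** The sample paths of $f_j$ are smooth. The distinct entries of its Hessian at zero, in the coordinates $\Delta_j$, have a nonsingular Gaussian law because the prior has a positive spectral density. The Hessian is therefore almost surely invertible. Every inactive direction in $\mathbb R^{\Delta_j}$ lies in its kernel, which proves (2.5).

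*The case $k\in S_Q$.* Fix $x$ and a nonempty set $U\subseteq S_Q$. Since $\delta(S_Q\setminus U)<\delta(S_Q)$, more than $|U|$ indices $j$ satisfy $\Delta_j\subseteq S_Q$ and $\Delta_j\cap U\ne\emptyset$.

Consider the vector of differences $f_j(x')-f_j(x)$ over these $j$, as $x'$ ranges over the points that differ from $x$ in exactly the coordinates $U$. Its components are independent and Gaussian, with variances bounded below on compact subsets of this domain.

This vector almost surely has no zero, by Bulinskaya's argument (see Azaïs and Wschebor, 2009). Indeed, cover a compact subset by $O(\epsilon^{-|U|})$ balls of radius $\epsilon$ centered in it. If the Lipschitz constant on that subset is at most $L$, a zero forces the norm at some center to be at most $L\epsilon$. This has probability $O(\epsilon^{-|U|}\epsilon^{|U|+1})$. Let $\epsilon\to0$, then let $L\to\infty$, and exhaust the domain by compact sets.

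Taking all $U$, we find that almost surely $f(x')=f(x)$ implies that $x'$ and $x$ agree on $S_Q$. The exceptional pairs $(f,x)$ form a countable union of closed sets. By Fubini's theorem, for almost every $f$ the implication holds at almost every $x$.

For such an $f$, draw $x\sim\gamma$ and a conditionally independent copy $x'$ given $f(x)$. Then $x_k=x'_k$ almost surely, so $x_k$ is a function of $f(x)$. This is (2.8).

*The case $k\notin S_Q$.* Let $\mathcal B=\{j:\Delta_j\not\subseteq S_Q\}$. For $\mathcal B_0\subseteq\mathcal B$ and $U=\bigcup_{j\in\mathcal B_0}\Delta_j\setminus S_Q$,

$$0\ge\delta(S_Q\cup U)-\delta(S_Q)\ge|\mathcal B_0|-|U|.$$

By Hall's marriage theorem, there is an injection $\pi$ on $\mathcal B$ with $\pi(j)\in\Delta_j\setminus S_Q$. Define $\Phi_f:\mathbb R^K\to\mathbb R^K$ by

$$\Phi_f(x)_l=\begin{cases}x_l,&l\in S_Q,\\ f_j(x),&l=\pi(j),\\ x_l^2,&\text{otherwise.}\end{cases}$$

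Then $\Phi_f(x)=\Phi_f(x')$ implies $f(x)=f(x')$.

Let $p$ be the indicator vector of $S_Q^c$. If $f_j(x)=x_{\pi(j)}^2$ for $j\in\mathcal B$, then $\Phi_f$ maps small balls around $p$ and $-p$ diffeomorphically onto neighborhoods of $p$. By the inverse function theorem, this persists for $(f_j)_{j\in\mathcal B}$ in an open neighborhood $\mathcal U$ in the $C^1([-2,2]^K)$ norm.

For links in $\mathcal U$, there is thus a diffeomorphism $\chi$ from a nonempty open subset of $\{x_k>0\}$ onto an open subset of $\{x_k<0\}$ with $f\circ\chi=f$. Diffeomorphisms preserve null sets, so (2.8) fails.

The support of a centered Gaussian measure is the closure of its reproducing kernel Hilbert space (Bogachev, 1998). For $f_j$, this space contains every polynomial in the coordinates $\Delta_j$ multiplied by $\exp(-\frac12\sum_{l\in\Delta_j}b_{jl}x_l^2)$. These functions are $C^1$-dense on cubes, so $\mathcal U$ has positive prior probability.

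The prior is mixing under translation by $(1,\dots,1)$. Almost surely, therefore, some translate of $f$ lies in $\mathcal U$. Property (2.8) is invariant under translation, so it fails almost surely. ∎

### S5. Proof of Theorem 4

By Section S3, every $\theta$ equivalent to a regular $\theta^*$ satisfies $d(\theta,\theta^*)=0$.

(i) Put $\ell(\theta)=\sum_{n\ge1}2^{-n}\int|\varphi_{\theta^*,n}-\varphi_{\theta,n}|^2d\gamma$. Replacing $f$ by $\tilde f$ changes $\varphi_{\theta,n}(u_1,\dots,u_n)$ by at most $\sum_a\|u_a\|\,\|f-\tilde f\|_{L^2(\gamma)}$. The law of $(x(t_1),\dots,x(t_n))$ is continuous in $(w,\alpha)$ in total variation. Hence $\ell$ is continuous, and it vanishes exactly at the parameters equivalent to $\theta^*$.

By the ergodic theorem, Fubini's theorem and dominated convergence,

$$\sup_\Theta|\ell_N-\ell|\le4\sum_{n\le N}2^{-n}\int|\widehat\varphi_{N,n}-\varphi_{\theta^*,n}|\,d\gamma+4\cdot2^{-N}\to0$$

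almost surely. Every limit point of $\widehat\theta_N$ is therefore a zero of $\ell$, and compactness of $\Theta$ gives the claim.

(ii) Draw $\theta^*$ from $\Pi$ and then draw the data. By the ergodic theorem, all the $\varphi_{\theta^*,n}$ are almost surely determined by the infinite data sequence. The posterior given that sequence is thus concentrated on the parameters equivalent to $\theta^*$.

The parameter space is separable, so martingale convergence shows that the posteriors given $N$ observations converge weakly to this posterior, almost surely. The set $\{\theta:d(\theta,\theta^*)<\epsilon\}$ is open and contains all equivalent parameters. The portmanteau theorem and Fubini's theorem complete the proof. ∎

## References

An, Q., Kevrekidis, Y., Lu, F. and Maggioni, M. (2023). Unsupervised learning of observation functions in state space models by nonparametric moment methods. *Foundations of Data Science*, doi:10.3934/fods.2023002.

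Assaad, O. J. (2026). Correlated Gaussian moments determine polynomials up to orthogonal equivalence. *arXiv preprint* arXiv:2608.14475.

Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley, Hoboken.

Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society, Providence.

Chen, Y., Li, X. and Zhang, S. (2020). Structured latent factor analysis for large-scale data: Identifiability, estimability, and their implications. *Journal of the American Statistical Association* **115**(532), 1756–1770.

Cui, C. and Xu, G. (2026). Statistical analysis of block structured latent variable models. *arXiv preprint* arXiv:2608.10328.

Doob, J. L. (1949). Application of the theory of martingales. *Le Calcul des Probabilités et ses Applications*, 23–27. CNRS, Paris.

Dulmage, A. L. and Mendelsohn, N. S. (1958). Coverings of bipartite graphs. *Canadian Journal of Mathematics* **10**, 517–534.

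Ferus, D., Karcher, H. and Münzner, H.-F. (1981). Cliffordalgebren und neue isoparametrische Hyperflächen. *Mathematische Zeitschrift* **177**, 479–502.

Hälvä, H., Le Corff, S., Lehéricy, L., So, J., Zhu, Y., Gassiat, E. and Hyvärinen, A. (2021). Disentangling identifiable features from noisy data with structured nonlinear ICA. *Advances in Neural Information Processing Systems* **34**.

Hälvä, H., So, J., Turner, R. E. and Hyvärinen, A. (2024). Identifiable feature learning for spatial data with nonlinear ICA. *International Conference on Artificial Intelligence and Statistics*.

Kibble, W. F. (1945). An extension of a theorem of Mehler's on Hermite polynomials. *Proceedings of the Cambridge Philosophical Society* **41**, 12–15.

Kim, D. S. and Zhou, Q. (2026). Identification of nonlinear and dependent latent factor structure through clique search. *arXiv preprint* arXiv:2609.32926.

Leeb, W. (2021). A note on identifiability conditions in confirmatory factor analysis. *Statistics & Probability Letters* **178**, 109190.

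Schrijver, A. (2008). Graph invariants in the edge model. *Building Bridges: Between Mathematics and Computer Science*. Springer, Berlin.

Slepian, D. (1972). On the symmetrized Kronecker power of a matrix and extensions of Mehler's formula for Hermite polynomials. *SIAM Journal on Mathematical Analysis* **3**, 606–616.

Spearman, C. (1904). "General intelligence," objectively determined and measured. *The American Journal of Psychology* **15**, 201–292.

Wang, X., Zhang, Y. and Shi, J. Q. (n.d.). Identification and estimation of general nonlinear structured latent factor model for functional data. Manuscript.

Weyl, H. (1939). *The Classical Groups: Their Invariants and Representations*. Princeton University Press, Princeton.

Yao, D., Xu, D., Lachapelle, S., Magliacane, S., Taslakian, P., Martius, G., von Kügelgen, J. and Locatello, F. (2024). Multi-view causal representation learning with partial observability. *International Conference on Learning Representations*.

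Young, B. (2025). The converse of the real orthogonal Holant theorem. *International Colloquium on Automata, Languages, and Programming*, LIPIcs **334**, Article 136.

Zhang, Y., Wang, X. and Shi, J. Q. (2025). Bayesian analysis of nonlinear structured latent factor models using a Gaussian process prior. *Journal of Multivariate Analysis*.

Zheng, Y., Ng, I. and Zhang, K. (2022). On the identifiability of nonlinear ICA: Sparsity and beyond. *Advances in Neural Information Processing Systems* **35**.
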